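# CONVERGENCE OF ITERATIVE TRUSS DESIGN UNDER TWO LOADINGS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under one loading, the weights produced by the stress-ratio method of truss design are known to form a monotone sequence. It is shown that under two loadings the method, carried out exactly and with no minimum bar size, can simulate a universal counter machine on one fixed plane truss. Hence no algorithm can decide from the loads whether the designs obtained from equal initial areas converge, or whether their weights do.

**Introduction.** The subject of this note is the most familiar form of iterative design. A truss is analyzed under each of its loadings, every bar is given the area at which its largest force would produce the allowable stress, and the cycle is repeated. This is the stress-ratio method, or method of fully stressed design. The question is when it converges.

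For one loading the weight cannot increase after the first redesign. Spillers and Al-Banna [1], building on [2], sought to carry this monotonicity over to other structures, in order to explain why rules based on strength succeed. The one-load iteration is now also known as iteratively reweighted least squares, and convergence bounds for a damped form are given in [3].

Less is known for several loadings, which is the usual case in practice. A fully stressed design need not have minimum weight [4]. The order of convergence is discussed in [5]. A continuous-time network analogue has a Lyapunov function when the loadings are combined in the Euclidean norm [6]. A convergence proof for a two-load analysis-redesign procedure is reported in [7]; by the theorem below, no such statement can cover the stress-ratio method on all trusses.

It is shown here that for two loadings there is no effective criterion of convergence at all. There is one plane truss, of one material, for which deciding convergence from the loads would solve the halting problem. The same is true if the loads are fixed and the initial design is varied. The arithmetic is taken to be exact, the areas have no lower bound, and bars may cross without being joined.

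Undecidability in dynamics is treated in [8], for piecewise constant velocities in [9], and for the replicator equations of game theory in [10]. The storage of counters in the offsets between clocks is familiar from hybrid automata [11], and ever slower cycles which are piecewise linear in logarithmic coordinates occur in [12]. These ideas are borrowed here. The new steps are to make an elastic truss follow a prescribed switching law, with exactly prescribed limiting rates, and to find a law whose computation survives the errors made at every switch.

**Iterative design.** The notation follows [1], a tilde denoting the transpose. Each joint of a plane truss is free, pinned, or on a horizontal roller. The matrix $N$ takes joint displacements to bar elongations, and the truss is *stable* if $N$ has full column rank. Bar $k$ has length $L_k$ and area $A_k>0$. The modulus does not affect the forces, and both it and the allowable stress are taken as one. With $K=\operatorname{diag}(A_k/L_k)$, the analysis for the loads $P^1,P^2$ is

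$$\tilde NF^l=P^l,\qquad F^l=KN\delta^l\qquad(l=1,2),\tag{1}$$

and the redesign is

$$A_k^+=\max\bigl(|F_k^1|,|F_k^2|\bigr).\tag{2}$$

The weight is $W=\sum L_kA_k$. For one loading this is the separable algorithm of [1] with $t_k=L_k|F_k|$.

A *self-stress* is a solution of $\tilde NS=0$. Among the forces in equilibrium with $P^l$, the solution of Eq. (1) is the only one for which

$$\sum_k L_kS_kF_k^l/A_k=0\quad\text{for every self-stress }S.\tag{3}$$

The iteration will be compared with a simpler system. Let a finite set $I$ be divided into two classes $I_1,I_2$. In a formula concerning an index $i$, a prime restricts a vector to the class which does *not* contain $i$. A *switching law* assigns to each $i$ an integer-valued function $v_i(b')$ of the signs $b_j=\pm1$ of the other class. Its motion is

$$d\zeta_i/d\tau=v_i(b')-b_i,\qquad b=\operatorname{sgn}\zeta.\tag{4}$$

**Undecidable convergence.** Five lemmas precede the theorem. The first three construct a truss which follows an arbitrary switching law. The last two show that a particular law makes the truss compute. Norms of vectors are maximum norms.

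LEMMA 1. (Funicular polygons.) Let $(s_{ki})$ be a finite rational matrix with rows $k=1,2,\dots$ and columns $i\in I$, and let $L_k>0$ be rational. There is a stable plane truss with rational joints which consists of a horizontal bar of length $L_k$ (a *link*) for each row and a group $G_i$ of bars for each column. Its self-stresses have a basis $S^i$ such that:

(i) $S^i$ equals $s_{ki}$ in link $k$, is nonzero in every bar of $G_i$, and vanishes in the other groups;

(ii) the forces of $S^i$, as plane vectors, are rational, and so are the numbers $w_k=L_k|S_k^i|$, $k\in G_i$;

(iii) in four bars of each group the $w_k$ can be given any positive rational values without changing the $S^i$ or the remaining $w_k$.

*Proof.* Link $k$ joins a pin at $(-L_k,k)$ to a roller at $(0,k)$. To build $G_i$, take a continuous piecewise linear function $\varphi(Y)$ with rational coefficients. Its slope is to jump by $s_{ki}$ at $Y=k$ and by $1$ at $Y=-1$ and $Y=-2$, and it is to be positive at these points. Cut the graph $X=\varphi(Y)$ at rational points beyond its first and last corners, and pin both ends. This gives a chain of bars with a free joint at each corner. From each corner run a horizontal bar (a *hanger*) to the left. It ends at the roller $(0,k)$ or, for the two extra corners, at a rational pin of its own.

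Give each bar of the chain the tension vector $(d\varphi/dY,1)$, each hanger a tension equal to the jump in slope, and link $k$ the tension $s_{ki}$. This is a self-stress $S^i$. Now apply a rational shear $(X,Y)\mapsto(X,Y+\mu_iX)$ to $G_i$ and its forces. The shear fixes the rollers and the horizontal force components, so equilibrium is preserved. Distinct nonzero $\mu_i$ and generic affine parts of the functions $\varphi$ keep the bars from overlapping.

Three pairwise nonparallel bars meet at each corner. Any self-stress is therefore proportional to $S^i$ on $G_i$, and equilibrium of the rollers then determines it in the links. Thus the $S^i$ form a basis. A group with $g$ corners has $2g+1$ bars and $2g$ degrees of freedom, and each link adds one of each. The excess of bars is therefore $|I|$, which is the dimension of the space of self-stresses, and so the truss is stable.

Finally, $w_k$ is the modulus of the scalar product of a rational force with a rational bar vector. The pins of the two end bars and of the two extra hangers can be slid along these bars, which gives (iii).

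For a function $\phi$ on $\{\pm1\}^p$, let $\bar\phi$ be its multilinear extension to $[-1,1]^p$. The next lemma is an instance of the flat limit of kernel interpolation (cf. [13]).

LEMMA 2. (Interpolation.) For rational $0<\rho<1/p$ there are linear functionals $\lambda_\beta$, $\beta\in\{\pm1\}^p$, with rational coefficients and $\lambda_\beta(1)>0$, such that

$$\phi^\rho(x)=\sum_\beta\frac{\lambda_\beta(\phi)}{1-\rho\,\beta\cdot x}$$

equals $\phi$ on $\{\pm1\}^p$. As $\rho\to0$, $\phi^\rho\to\bar\phi$ uniformly on $[-1,1]^p$.

*Proof.* For a set $Q$ of indices write $x^Q=\prod_{j\in Q}x_j$. Expansion in a geometric series gives

$$\chi_Q(x):=2^{-p}\sum_\beta\frac{\beta^Q}{1-\rho\,\beta\cdot x}=\rho^{|Q|}\bigl(|Q|!\,x^Q+O(\rho)\bigr).$$

At $x=\mathbf 1$ the coefficient of every power of $\rho$ is nonnegative, so $\chi_Q(\mathbf 1)>0$. A change of signs in $\beta$ shows that $\chi_Q(b)=b^Q\chi_Q(\mathbf 1)$ at each vertex $b$. If $\phi(b)=\sum\phi_Qb^Q$, take $\phi^\rho=\sum\phi_Q\chi_Q/\chi_Q(\mathbf 1)$.

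The truss belonging to a switching law can now be described. Positive numbers $\rho,\sigma,h$ are chosen in this order, with $\rho$, $\sigma$ and $e^h$ rational. The first two are so small that, for all $i$ and $\beta$,

$$\rho|I|\le\tfrac14,\qquad |v_i^\rho-\bar v_i|\le\tfrac18,\qquad |1^\rho-1|\le\tfrac18,\qquad \sigma\Bigl(1+\frac{|\lambda_\beta(v_i+1)|}{\lambda_\beta(1)}\Bigr)\le\tfrac14,$$

where $1^\rho$ is the interpolant of the constant function. The number $h$ is as small as is needed below. Until the end of Lemma 3, implied constants depend only on the law, $\rho$ and $\sigma$. Put

$$\theta=e^h-1,\qquad \phi_i=\theta+e^h\sinh(hv_i),\qquad \psi_i=e^h\cosh(hv_i)-1 .$$

Lemma 1 is applied with one link $k=(i,\beta)$ for each $i$ and each sign vector $\beta$ of the other class. For this link $s_{ki}=\sigma$, $s_{kj}=-\rho\beta_j$ for $j$ in the other class, and the remaining entries are zero. Its length, and a constant to be used in the loads, are

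$$L_k=\lambda_\beta(\psi_i)/\sigma^2,\qquad a_k=-\sigma\lambda_\beta(\phi_i)/\lambda_\beta(\psi_i).\tag{5}$$

These numbers are rational. Since $\phi_i=h(v_i+1)+O(h^2)$ and $\psi_i=h+O(h^2)$, they satisfy $0<L_k=O(h)$ and $|a_k|+\sigma\le\frac14+O(h)$.

Each bar of $G_i$ receives two rational constants $a_k,\hat a_k$. The two end bars have $w_k=1$, $\hat a_k=0$, and $a_k=1$ and $-1$ respectively. The other bars of $G_i$ are called *heavy*. They have $a_k>0$, except that one of the extra hangers has $a_k<0$. The $w_k$ of the two extra hangers are adjusted so that

$$\sum_{k\in G_i\text{ heavy}}w_k\operatorname{sgn}a_k-\rho{\sum_k}^{*}\beta_iL_k=\theta.\tag{6}$$

Here and below a starred sum runs over the links $k=(j,\beta)$ with $j$ in the class opposite to $i$. This fixes the geometry. Apart from the prescribed signs, the constants of the heavy bars are arbitrary subject to

$$|a_k|>|\hat a_k|+2,\qquad \sum_{k\in G_i\text{ heavy}}w_k\frac{1+|\hat a_k|}{|a_k|-1}<h.\tag{7}$$

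For $i\in I_l$, call loading $l$ the *own* loading of $i$. For $x,y\in\mathbb R^I$ consider the forces

$$\begin{array}{lll}
&\text{own loading of }i&\text{other loading}\\[2pt]
k\in G_i:&S_k^i(a_k+x_i)&S_k^i(\hat a_k+y_i)\\[2pt]
k=(i,\beta):&f_k=a_k+\sigma x_i-\rho\,\beta\cdot y'\quad&g_k=1+\sigma y_i-\rho\,\beta\cdot x'.
\end{array}\tag{8}$$

The loads $P^1,P^2$ are defined to be those which these forces equilibrate at $x=y=0$. They are rational by Lemma 1. The variables $x_i,y_i$ are the amplitudes of $S^i$ in the two loadings, so $(x,y)$ parametrizes all pairs of equilibrium states. Let $A(x,y)$ be the design which Eq. (2) assigns to such a pair, and put

$$\Omega=\bigl\{(x,y):\ |x_i|<1,\ |y_i|<h^{1/2}(1-x_i^2)\text{ for all }i\bigr\},\qquad z_i=\log\frac{1+x_i}{1-x_i}.$$

LEMMA 3. (Realization.) On $\Omega$ the design $A(x,y)$ is positive and affine in $(x,y)$, and its weight is

$$W=\text{const}+\theta\sum_i x_i+(\text{a linear function of }y).\tag{9}$$

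Its analysis gives a point $(x^+,y^+)$ of $\Omega$. There are positive constants $C,M$, independent of the choice made in Eq. (7), such that:

(a) $|z_i^+-z_i-h(v_i(b')-b_i)|\le C\max_je^{-|z_j|}$, where $b=\operatorname{sgn}z$ and either sign may be used at zero;

(b) $\min v_i-2\le(z_i^+-z_i)/h\le\max v_i+2$, where the extremes are taken over the sign vectors which agree with $\operatorname{sgn}z_j$ whenever $|z_j|\ge M$.

*Proof.* On $\Omega$, for small $h$, one has $|y_i|<1-|x_i|$ and $|f_k|<\frac12<g_k$. In view of Eq. (7), the areas are therefore $|S_k^i||a_k+x_i|$ in $G_i$ and $g_k$ in the links. They are positive and affine, and Eq. (6) gives Eq. (9).

Introduce

$$\xi_i=\frac{2(x_i^+-x_i)}{1-x_i^2},\qquad \eta_i=\frac{2y_i^+}{1-x_i^2},\qquad \omega=\max_j(1-x_j^2).$$

In Eq. (3) with $S=S^i$, the two end bars contribute exactly $\xi_i$ in the own loading and $\eta_i$ in the other. Using Eq. (6), the two equations are

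$$\xi_i+\theta+\sum_{k\in G_i\text{ heavy}}w_k\frac{x_i^+-x_i}{|a_k+x_i|}+\sigma\sum_{k=(i,\beta)}L_k\frac{f_k^+}{g_k}-\rho{\sum_k}^{*}\beta_iL_k\frac{g_k^+-g_k}{g_k}=0,\tag{10}$$

$$\eta_i+\sum_{k\in G_i\text{ heavy}}w_k\frac{\hat a_k+y_i^+}{|a_k+x_i|}+\sigma\sum_{k=(i,\beta)}L_k\frac{g_k^+}{g_k}-\rho{\sum_k}^{*}\beta_iL_k\frac{f_k^+}{g_k}=0.\tag{11}$$

Let $\Theta=\max(\|\xi\|,\|\eta\|)$, so that $\|x^+-x\|$ and $\|y^+\|$ are at most $\omega\Theta$. Every term after the first in Eqs. (10) and (11) is $O(h(1+\Theta))$. Hence $\Theta=O(h)$. Now

$$\frac{1+x_i^+}{1+x_i}=1+\tfrac12\xi_i(1-x_i),\qquad \frac{1-x_i^+}{1-x_i}=1-\tfrac12\xi_i(1+x_i).\tag{12}$$

Both ratios are $1+O(h)$, while $y_i^+=O(h)(1-x_i^2)$. Thus $(x^+,y^+)\in\Omega$.

Since $x^+-x$ and $y^+$ are $O(h\omega)$ and $y=O(h^{1/2}\omega)$, Eqs. (5) and (10) give

$$\xi_i=-\theta+\phi_i^\rho(x')-x_i\psi_i^\rho(x')+O(h^{3/2}\omega).\tag{13}$$

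By Eq. (12), therefore, $z_i^+-z_i=\Phi_i(x)+O(\omega)$, where $\Phi_i$ is obtained by dropping the error in Eq. (13) and is smooth on the closed cube. At a vertex $b$ the interpolation is exact. Without its error term, Eq. (13) there gives $1-\xi_i=e^{h(1-v_i)}$ if $b_i=1$, and $1+\xi_i=e^{h(1+v_i)}$ if $b_i=-1$. In both cases $\Phi_i(b)=h(v_i(b')-b_i)$. Statement (a) follows, because $\|x-b\|\le\omega\le4\max_je^{-|z_j|}$.

Eqs. (12) and (13) also give

$$(z_i^+-z_i)/h=v_i^\rho(x')+\bigl(1^\rho(x')-1\bigr)-x_i1^\rho(x')+O(h^{1/2}),$$

which differs from $\bar v_i(x')$ by at most $\frac32$ for small $h$. The number $\bar v_i(x')$ is the mean of $v_i$ over independent random signs with means $x_j$. Such a sign differs from $\operatorname{sgn}z_j$ with probability at most $e^{-|z_j|}$. A large $M$ therefore gives (b).

It remains to choose the law. By Minsky [14] there is a finite program for which it is undecidable whether it halts when started with a given integer $\nu\ge0$ in one counter and zero in the others. Each instruction other than the halt either adds one to a counter, or branches according to whether a counter is zero and subtracts one if it is not.

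Insert three idle instructions after every exit from an instruction. Give every instruction a counter of its own, equal to one when that instruction is current and to zero otherwise. The machine then has $r$ nonnegative counters, an initial state $c^0=c^0(\nu)$, and a rule

$$c^{t+1}=c^t+\iota\bigl(\{j:c_j^t=0\}\bigr),\qquad \iota\in\{-1,0,1\}^r.$$

With a suitable numbering it halts when $c_1^t$ first becomes positive, and such a time $t$ is a multiple of four.

Each class of the law consists of $r+2$ *signals*, labelled $0,*,1,\dots,r$, and one *stop*. For a sign vector $b$ of the signals of one class put $Z_b=\{1\le j\le r:b_j=b_0\}$, and set $\iota_0=\iota_*=0$. Define

$$V_j(b)=\begin{cases}3b_0&\text{if all signs are equal,}\\ -3b_0+\frac92(b_j-b_0)&\text{if they are not, and }b_0=b_*,\\ -3b_0+\frac92(b_j-b_0)-b_0\bigl(1000+21\,\iota_j(Z_b)\bigr)&\text{if }b_0\ne b_*,\end{cases}$$

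$$V_{\rm stop}(b)=\begin{cases}-1&\text{if }b_0=b_*,\\ -13&\text{if }b_0\ne b_*\text{ and }1\in Z_b,\\ 1000&\text{if }b_0\ne b_*\text{ and }1\notin Z_b.\end{cases}$$

When the stop of the other class is negative, the signals of class 2 have $v=V$, those of class 1 have $v=-V$, and a stop has $v=V_{\rm stop}$. In each case the argument is the sign vector of the signals of the other class. When the stop of the other class is positive, a signal has $v=3$ and a stop has $v=1000$.

Under this law the two classes of signals take turns crossing zero. The counters are stored in the delays between crossings. The unit of delay doubles at each turn, so that the bounded errors made at the switches have a summable relative effect.

The truss of Lemma 3 for this law is now fixed, with $h<10^{-4}$, and constants from here on may depend on it. Let $\mathcal T$ be the change of coordinates

$$(\text{signals}_1,\ \text{signals}_2,\ \text{stop}_1,\ \text{stop}_2)\mapsto(\text{signals}_2,\ -\text{signals}_1,\ \text{stop}_2,\ \text{stop}_1).$$

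Then $\mathcal T^4$ is the identity. Since $V$ is odd and $V_{\rm stop}$ is even, Eq. (4) and statements (a) and (b) keep their form in each *frame* $\mathcal T^tz$ as long as both stops are at most $-M$.

LEMMA 4. (Tracking.) There is a constant $E$ with the following property, in any frame. Suppose that all coordinates of an iterate $z^{(n)}$ are negative, and let $\zeta(\tau)$, $0\le\tau\le T$, solve Eq. (4) with $\zeta(0)=z^{(n)}$. If all coordinates of $\zeta$ except the signals of class 1 stay below $-M-E-\log(1+T)$, then

$$\|z^{(n+\lfloor\tau/h\rfloor)}-\zeta(\tau)\|\le E\qquad(0\le\tau\le T).$$

*Proof.* Let $m=\lfloor\tau/h\rfloor$ and assume the bound at the times $0,h,\dots,(m-1)h$. At these steps all coordinates except the signals of class 1 are below $-M-\log(1+T)$. By (b), each signal of class 1 gains at least $h$ per step. Since $m\le T/h$, the errors in (a) over these steps add up to at most

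$$E_1=C|I|\Bigl(\frac2{1-e^{-h}}+\frac1h\Bigr).$$

Consider a signal of class 1 which starts at $-p$. In $\zeta$ it crosses zero at time $p/4$. In the iteration it is increasing, and until it changes sign it follows $-p+4\tau$ to within $E_1$. Its sign at a step therefore agrees with that in $\zeta$ whenever the time of the step differs from $p/4$ by more than $E_1/4$.

Thus the two sign vectors disagree for a total time of at most $|I|(E_1/2+2h)$. The rates in Eq. (4) are bounded, so summation of (a) bounds the difference at time $\tau$ by a constant depending only on $E_1$, $h$ and the law. Taking this constant as $E$ completes the induction.

For an input $\nu$ let $R=C_0(1+\|c^0\|)$, where $C_0$ is a fixed large integer. Put $o_0=0$, $o_*=1$ and $o_j=3c_j^0-1$ for $1\le j\le r$. Let $z^\nu$ have signals $-R(30+o_j)$ in class 1, signals $-R(1+\max o-o_j/4)$ in class 2, and stops $-2R$ and $-R$ respectively. Define the open set

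$$O_\nu=\{(x,y)\in\Omega:\ \|z-z^\nu\|<1\}.$$

LEMMA 5. (Counting.) If $C_0$ is large enough, the following holds for every $\nu$ and every iteration which starts in $O_\nu$. If the machine never halts, both stops remain negative, and there are steps $n_0<n_1<\cdots$ such that every coordinate of $\mathcal T^tz^{(n_t)}$ is at most $-2^tR/6$. If it halts, every coordinate of $z^{(n)}$ tends to $+\infty$.

*Proof.* Write $\mathcal T^tz^{(n_t)}=(-p,-q,-\alpha_1,-\alpha_2)$, and put

$$R_t=2^tR,\qquad D_j=p_j-p_0,\qquad B_j=q_j-q_0,\qquad U=D_* .$$

It will be shown by induction, up to and including the halting time, that

$$|U/R_t-1|\le0.01,\qquad |D_j-(3c_j^t-1)U|\le U/2\quad(1\le j\le r),\tag{14}$$

$$\begin{gathered}\min p\ge20U,\qquad \min q\ge U/5,\qquad \|z^{(n_t)}\|\le1000^tR^2,\\ |\alpha_1/R_t-2|\le0.1,\qquad |\alpha_2/R_t-1|\le0.1.\end{gathered}\tag{15}$$

These hold at $n_0=0$.

*One turn.* Suppose that they hold up to $t$ and that $c_1^t=0$. Follow Eq. (4) for the time $T=(\max p+U)/4$. As long as the other coordinates are negative, signal $j$ of class 1 rises at rate 4, crosses zero at time $p_j/4$, and continues at rate 2. Call the interval $(p_0/4,\,p_*/4)$ the *window*. By Eq. (14), the signals of the zero counters cross before the window and those of the positive counters cross after it. In the window, therefore, $Z_b$ is the set of zero counters of $c^t$.

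A signal of class 2 moves at the rate $V_j+1$:

- Before the first crossing it falls at rate 2, by at least $10U$.
- From then until the window it rises at rate at most 13, for a time at most $3U/8$.
- In the window it falls at rate at least 981, by more than $245U$.
- From then until the last crossing it continues to fall.
- In the remaining time it rises by $U$.

It therefore stays at or below $-U/5$ and ends below $-245U$. The stop of class 1 does not move. That of class 2 moves only in the window, where it falls by $3U$.

Since $T\le\|z^{(n_t)}\|/2$, one has $\log(1+T)\le1+7t+2\log R$, whereas $U/5\ge2^tR/6$. Lemma 4 thus applies for every $t$ if $C_0$ is large. Put $n_{t+1}=n_t+\lfloor T/h\rfloor$ and pass to the next frame. The integral of $b_j-b_0$ over the turn is $-D_j/2$. With $\iota^t=c^{t+1}-c^t$, and with errors of at most $2E$,

$$\begin{gathered}D^{t+1}=\tfrac94D^t+B^t+\tfrac{21}4U^t\iota^t,\qquad B^{t+1}=-\tfrac12D^t,\\ \min q^{t+1}=\tfrac12U^t,\qquad \alpha_1^{t+1}=\alpha_2^t+3U^t,\qquad \alpha_2^{t+1}=\alpha_1^t.\end{gathered}\tag{16}$$

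*Accumulated errors.* Let $d^m=D^m/R_m$, $u^m=d_*^m$ and $d^{-1}=d^0$. Since $B^0=-D^0/4+O(1)$, Eq. (16) gives, for $0\le m\le t$,

$$d^{m+1}-d^m=\tfrac18(d^m-d^{m-1})+\tfrac{21}8u^m\iota^m+O(2^{-m}/R).\tag{17}$$

The implied constants do not depend on $m$, $t$ or $\nu$. The component $*$ has no forcing term, so $u^{m+1}-u^m=O(2^{-m}/R)$. Hence

$$u^{t+1}=1+O(1/R),\qquad u^{t+1}-u^m=O(2^{-m}/R).$$

Eq. (17) then shows that $\|d^{m+1}-d^m\|\le3+O(1/R)$. Summing Eq. (17) over $m$ gives

$$d_j^{t+1}=d_j^0+3u^{t+1}(c_j^{t+1}-c_j^0)-\tfrac17(d_j^{t+1}-d_j^t)+O(1/R).$$

As $d_j^0=3c_j^0-1+O(1/R)$, it follows that

$$|d_j^{t+1}-(3c_j^{t+1}-1)u^{t+1}|\le\tfrac37+O(1/C_0).$$

This proves Eq. (14) for $t+1$. In particular $U^{t+1}\le2.05\,U^t$. The bounds on $p,q,\alpha_1,\alpha_2$ in Eq. (15) now follow from Eq. (16) and from $\min p^{t+1}\ge245U^t-E$. The bound on $\|z\|$ follows because the rates are at most 1034 in modulus and $T\le\|z^{(n_t)}\|/2$. This completes the induction and settles the case in which the machine never halts.

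*Halting.* Suppose that the machine halts at time $t$. The frame is then the original one. In the window the stop of class 2 now rises at rate 1001. Lemma 4 still applies up to the time $p_0/4+U/2000$, since that stop is then still below $-U/5$.

At the corresponding step the signals of class 1 have the signs of the window, and those of class 2 are negative. Every positive signal is at least $U/1000-E\ge M$, every negative signal is at most $-U/5+E$, and both stops exceed $-3U$.

Consider two further periods of $\lfloor U/(200h)\rfloor$ steps each. While the signals keep their signs and have modulus at least $M$, statement (b) gives the following, whatever the values of the stops:

- each signal of class 1 gains between $h$ and $5h$ per step;
- each signal of class 2 gains at most $5h$;
- the stop of class 2 gains at least $998h$;
- the stop of class 1 loses at most $3h$.

No negative signal can rise by more than $U/20$ in the two periods, so the condition on the signals persists. The stop of class 2 therefore exceeds $M$ throughout the second period. During that period the stop of class 1 gains at least $998h$ per step, and it too ends above $M$. From then on (b) shows that every coordinate gains at least $h$ at every step.

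THEOREM. There is a stable plane truss with rational joints, in which bars may cross, for which no algorithm decides either of the following questions about the exact iteration of Eqs. (1) and (2):

1) Given two rational loads, do the designs obtained from $A=(1,\dots,1)$ converge?

2) For one fixed pair of rational loads, given a positive rational initial design, do the designs converge?

The same holds with weights in place of designs. In each case an instance can be computed from $\nu$ such that all areas are positive at every step. If the machine halts on $\nu$, the designs converge to a statically determinate, fully stressed truss. Otherwise neither the designs nor their weights converge. The outcome is the same for all initial designs in a neighborhood of the given one.

*Proof.* Suppose that the loads satisfy Eq. (7) and that the first analysis gives a point of $O_\nu$. By Lemma 3 all later areas are positive.

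If the machine halts, Lemma 5 gives $x\to\mathbf 1$, and hence $y\to0$. The designs converge, and exactly one end bar of each group vanishes. The remaining truss has no self-stress and has as many bars as degrees of freedom, so it is statically determinate. Its forces are the limits of the forces in Eq. (8), and it is therefore fully stressed.

If the machine does not halt, then along the steps $n_t$ the $x_i$ of the stops tend to $-1$ and $y\to0$. The $x_i$ of all signals tend to $-1$ for $t\equiv0$ and to $+1$ for $t\equiv2\pmod4$. By Eq. (9) the weights have two limit points, which differ by $4\theta(r+2)$.

It remains to bring the first analysis into $O_\nu$. Let $x^\nu$ correspond to $z^\nu$.

For question 2), fix any rational constants satisfying Eq. (7). By (b) one step changes $z$ by less than 1, so the analysis of $A(x^\nu,0)$ lies in $O_\nu$. By continuity the same is true of some rational design.

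For question 1), fix rational constants for the heavy bars other than the extra hangers, so that they contribute less than $h/2$ to the sum in Eq. (7). With unit areas, Eq. (3) reads

$$\sum_kL_kS_k^iF_k^l=0\qquad(i\in I,\ l=1,2).$$

The constants of the two extra hangers of $G_i$ occur only in the two equations with this $i$. Their $\hat a_k$ occur in one and their $a_k$ in the other, with the positive coefficients $L_k(S_k^i)^2$. Choose real $\hat a_k$ so that the former equation holds at $(x^\nu,0)$. The two $a_k$ have opposite signs, so the latter equation can be satisfied there with both of them arbitrarily large in modulus. Eq. (7) then holds, and the first analysis gives $(x^\nu,0)$. Nearby rational constants give rational loads, on the same truss, for which it lies in $O_\nu$.

In both cases the requirements are strict inequalities between computable real numbers. A suitable instance is therefore found by enumerating the rational candidates and testing them to increasing precision. An algorithm for either question would thus decide halting. The last assertion follows because $O_\nu$ is open.

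**Some practical considerations.** The theorem also excludes any computable estimate of the number of analyses needed, even one required to hold only for convergent runs. In the group of a stop, one end bar has the area $|S_k^i|(1-x_i)$. This tends to zero if the machine halts, and otherwise exceeds $|S_k^i|$ after every redesign. A computable bound on the number of steps needed to bring all areas within $|S_k^i|/2$ of their limits would therefore decide halting.

A small change between successive designs is not evidence of convergence. The proof of Lemma 3 shows that after the first redesign every stress ratio $A_k^+/A_k$ is $1+O(h^{1/2})$. For any prescribed tolerance the truss can thus be chosen so that the usual stopping test is passed at every such step, including the runs in which bars continue to fade and reappear forever.

Under-relaxation does not restore decidability. For rational $0<\gamma<1$ replace Eq. (2) by

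$$A_k^+=(1-\gamma)A_k+\gamma\max\bigl(|F_k^1|,|F_k^2|\bigr).$$

Divide the lengths of the links, and the right side of Eq. (6), by $\gamma$. For small $h$ the proof of Lemma 3 then gives Eq. (13) for $\gamma\xi_i$. Since $\Omega$ is convex and $A(x,y)$ is affine on it, the relaxed design belongs to the point $(1-\gamma)(x,y)+\gamma(x^+,y^+)$ of $\Omega$, for which Eq. (12) holds with $\gamma\xi_i$. Lemmas 3–5 follow as before. For each such $\gamma$ there is therefore a truss with fixed loads on which convergence from the designs $A(x,0)$, $x$ rational, is undecidable.

The truss constructed here is very large and its dimensions are tuned exactly. Its unbounded memory resides in areas which become arbitrarily small. Nothing is claimed about typical trusses, about rounded arithmetic, or about the rule with a positive minimum area.
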